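# Minimax Best-of-N policy evaluation under noisy scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Schweisthal et al. (2026) evaluate a Best-of-$N$ (BoN) policy from $n$ logged rewards and $M\ge N-1$ auxiliary responses per prompt. Their estimator has mean squared error of order $N/n$, which cannot be improved without assumptions. We determine how far it can be improved when a fraction $1-\rho^2$ of the score variance, measured on the normal-score scale, is independent noise. The reward may depend arbitrarily on the rest of the score. For $N=n^\theta$, we find the exact minimax error exponent. Writing $\cosh 2\tau=\rho^{-2}$, it has transitions at
$$\theta_-=\frac{\tanh\tau}{\tau}<1\qquad\text{and}\qquad\theta_+=\frac{\sinh2\tau}{2\tau}>1 .$$
Up to $\theta_-$, the exponent of $N/n$ remains optimal. Between the thresholds, a rank-weighted estimator is polynomially better, and it is consistent even for $N\gg n$. Beyond $\theta_+$, no estimator asymptotically beats a constant guess, even with access to response likelihoods. A pool of size $\min\{N-1,n^{\theta_-}\}$ attains the optimal exponent. For $\theta<\theta_+$, no polynomially smaller pool does. The same thresholds govern the selection of $N$ under a no-harm guarantee.

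## 1 Introduction

BoN sampling draws $N$ responses from a reference model and returns the one with the highest score. Schweisthal et al. (2026) showed how to estimate its downstream value from logs when the model can only be sampled. Their doubly robust estimator, BoN-DR, ranks each logged response within an auxiliary pool and weights it by its chance of winning. They name the loss of precision at large budgets as a limitation. Removing it raises two challenges.

***Challenge ①: Evaluating budgets that the logs do not cover.*** The BoN winner lies in roughly the top $1/N$ of the score distribution. When $N\gg n$, the logs rarely contain such a response. However, if the score is noisy, the winner owes part of its rank to luck, and responses of the same quality also occur at lower ranks. ⇒ *We need to know how much these responses reveal, and how large a pool is needed to use them.*

***Challenge ②: Selecting among such budgets.*** An estimator that extrapolates is biased, so confidence bounds based on its variance alone do not prevent harm. ⇒ *We need to know up to which budget safe selection is possible.*

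We answer both questions in two steps.

① **Estimation** (→ Section 4): We replace the unbiased BoN weights by weights that balance the non-noise part of the score. We compute their error exponent and prove matching lower bounds.

② **Selecting $N$** (→ Section 5): We turn these weights into finite-sample confidence bounds and show that the resulting rule has the optimal regret exponent.

Our **contributions** are threefold. **(1)** We determine the minimax exponent at every polynomial budget. In particular, consistent evaluation requires $N^{2\tau/\sinh2\tau+o(1)}$ logged rewards, and this many suffice. **(2)** We find the sharp pool size for attaining that exponent. **(3)** We determine the minimax regret exponent for selecting $N$ and attain it with a no-harm guarantee.

## 2 Related work

**Evaluating BoN.** The setting and the use of pooled ranks are due to Schweisthal et al. (2026). For an unrestricted relation between rank and reward, Fitas (2026, Theorem 2) shows that $n$ labeled candidates give worst-case squared error of order $\min\{1,N/n\}$ over budgets up to $N$. Sarkar and Baichoo (2026) study the cost of certifying scaling curves. Independent score noise is the regressional Goodhart model discussed by Gao et al. (2023). Gaussian models have also been used to analyze the value of BoN (Yu et al., 2026; Yano et al., 2026). We study how well that value can be estimated when the link to the reward is unknown.

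**Estimation without overlap.** Our weights follow the minimax linear approach of Donoho (1994) and Armstrong and Kolesár (2021). Mou et al. (2023) give variational characterizations of off-policy risk over kernel classes. The closest analytic precedent is Batenkov et al. (2019). They extrapolate entire functions from windowed samples with deterministic errors and also find three regimes. We use the classical Hermite diagonalization of Gaussian kernels (Zhu et al., 1998), which Polyanskiy and Wu (2021) applied to empirical Bayes lower bounds. What is new here is the exponent for BoN and the sharp pool threshold. The latter arises because the covariate is observed only through a finite pool.

## 3 Problem Setup

We observe $n$ i.i.d. triples $(X,A,Y)$ of a prompt, a response $A\sim\pi_b(\cdot\mid X)$, and a reward $Y\in[0,1]$. For each triple we draw $M$ further responses from $\pi_b(\cdot\mid X)$, without rewards. The score function $s$ is known, but $\pi_b$ is not. We assume that $s(x,A)$ has a continuous distribution function $F_x$.

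**BoN policies.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The *normal score* $Z=\Phi^{-1}(F_X(s(X,A)))$ is standard normal. The value of BoN is
$$V_N=\mathbb E[w_N(Z)Y],\qquad w_N=N\Phi^{N-1}.$$
We do not observe $Z$. We do observe the number $R$ of pool responses that score below $A$. Given the logged triple, $R\sim\mathrm{Bin}(M,\Phi(Z))$. Marginally, $R$ is uniform on $\{0,\dots,M\}$.

**Noisy scores.** Suppose that
$$Z=\rho Q+\sqrt{1-\rho^2}\,\xi,\tag{1}$$
where $Q$ and $\xi$ are unobserved standard normal variables and $\xi$ is independent of $(Q,Y)$. By Cramér's decomposition theorem, independent summands of $Z$ must be Gaussian. The substance of (1) is therefore that the noise is additive and independent on this scale.

Raw scores may be any prompt-specific strictly increasing transformation of $Z$. The score may also be deterministic. For example, (1) holds for a linear score of Gaussian features when the reward depends on the features only through a proper subspace.

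With $f(q)=\mathbb E[Y\mid Q=q]$, Eq. (1) gives
$$\mathbb E[Y\mid Z=z]=T_\rho f(z):=\mathbb E f\big(\rho z+\sqrt{1-\rho^2}\,\xi\big).\tag{2}$$
Let $\mathcal P_\rho$ be the class of instances that satisfy (2) for some measurable *link* $f:\mathbb R\to[0,1]$. The link need not be monotone, so reward overoptimization is allowed. Since $T_{\rho\rho'}=T_\rho T_{\rho'}$, the classes increase with $\rho$, and $\mathcal P_1$ imposes no restriction. All instances in our lower bounds satisfy (1) itself.

**Policy evaluation.** Let
$$\mathcal R(n,N,M)=\inf_{\hat V}\sup_{\mathcal P_\rho}\mathbb E(\hat V-V_N)^2,$$
where $\hat V$ is any function of the logs and pools. Let $\mathcal R^\circ(n,N)\le\mathcal R(n,N,M)$ be the corresponding risk when $\hat V$ is also given $\pi_b$. Unless stated otherwise, $\rho\in(0,1)$ is fixed, $T=T_\rho$, and $n\to\infty$.

## 4 Minimax Off-Policy Evaluation for BoN

*Why BoN-DR does not benefit from noise.* For continuous scores, its weight is $G_0(R)=N\binom{R}{N-1}/\binom{M}{N-1}$, which satisfies $\mathbb E[G_0(R)\mid Z]=w_N(Z)$. Jensen's inequality and $0\le G_0\le N$ give
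$$N/2\le\mathbb E\,w_N(Z)^2\le\mathbb E\,G_0(R)^2\le N.\tag{3}$$
Let $Y$ be an independent fair coin. This instance belongs to every $\mathcal P_\rho$. Conditioning on everything except the rewards shows that BoN-DR has variance at least $N/(8n)$, for any independently fitted reward estimator.

### 4.1 The error exponent

Define $\tau>0$ by $\cosh2\tau=\rho^{-2}$, and let $\theta_\pm$ be as in the abstract. Note that $\theta_+=\theta_-\cosh^2\tau$. Set
$$\Lambda(t)=1-\frac{\tanh(\tau t)}{\tanh\tau},\qquad \mathcal E(\theta)=\max_{0\le t\le1}\{1-t-\theta\Lambda(t)\}.\tag{4}$$
The objective is strictly concave in $t$. An interior maximizer $t^*$ solves $\cosh^2(\tau t^*)=\theta/\theta_-$. Hence
$$\mathcal E(\theta)=\begin{cases}1-\theta,&\theta\le\theta_-,\\[3pt] 1-\theta+\dfrac{\sqrt{\theta(\theta-\theta_-)}}{\tanh\tau}-\dfrac{\operatorname{arcosh}\sqrt{\theta/\theta_-}}{\tau},&\theta_-<\theta<\theta_+,\\[6pt] 0,&\theta\ge\theta_+.\end{cases}$$
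In the middle range, strict concavity gives $\mathcal E(\theta)>\max\{1-\theta,0\}$.

### 4.2 Rank-weighted estimator

For weights $G:\{0,\dots,M\}\to\mathbb R$, write $\bar G(z)=\mathbb E[G(R)\mid Z=z]$ and
$$B_N(G)=\tfrac12\,\mathbb E\big|T(\bar G-w_N)(Q)\big|.$$
This is small when $G$ matches the BoN weight after the noise has been averaged out.

> **Rank-weighted estimator.** Let $G_N$ solve the convex program
> $$\varepsilon_N^2=\min_G\Big\{B_N(G)^2+\frac{\mathbb E\,G(R)^2}{4n}\Big\},\tag{5}$$
> and set $\hat V_N=\frac12+\frac1n\sum_{i=1}^nG_N(R_i)\,(Y_i-\frac12)$.

The program has $M+1$ variables and depends only on $(n,N,M,\rho)$. One pool serves all budgets.

**Proposition 4.1 (Finite-sample validity).** *On $\mathcal P_\rho$, we have $\mathbb E(\hat V_N-V_N)^2\le\varepsilon_N^2$. Moreover, let $\tilde V_N$ be the median of the estimates computed with the weights $G_N$ on $m\le n$ disjoint blocks of size $\lfloor n/m\rfloor$. Then*
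$$\mathbb P\big(|\tilde V_N-V_N|>3\sqrt m\,\varepsilon_N\big)\le e^{-m/8}.$$

All proofs are in Appendix A.

### 4.3 Theoretical guarantees

**Theorem 4.2 (Minimax exponent).** *Let $N=n^{\theta+o(1)}$ with $\theta>0$.*

***(a) Upper bound.*** *If $M\ge\min\{N-1,n^{\theta_-}\}$, then $\max_{N'\le N}\varepsilon_{N'}^2\le n^{-\mathcal E(\theta)+o(1)}$.*

***(b) Lower bound.*** *We have $\mathcal R^\circ(n,N)\ge n^{-\mathcal E(\theta)-o(1)}$. This remains true if the link is known to be increasing.*

***(c) Horizon.*** *If $\theta>\theta_+$, then $\mathcal R^\circ(n,N)\to1/4$, the worst-case risk of always answering $1/2$.*

Thus BoN-DR has the optimal exponent exactly when $\theta\le\theta_-$. It becomes polynomially suboptimal while $N$ is still much smaller than $n$. For $\theta>\theta_-$, part (a) also needs far fewer than $N-1$ auxiliary samples. The next theorem shows that this pool size is sharp, even for estimators that use the raw scores.

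**Theorem 4.3 (Sharp pool size).** *Let $N=n^{\theta+o(1)}$ with $0<\theta<\theta_+$. Suppose that $M\le n^\nu$ for a fixed $0\le\nu<\min\{\theta,\theta_-\}$. Then there is $c>0$ such that $\mathcal R(n,N,M)\ge n^{-\mathcal E(\theta)+c}$ for all large $n$.*

The two thresholds have a common origin. As a map from $L^2(dq)$ to $L^2(\varphi)$, the operator $T$ has singular values proportional to $e^{-\tau k}$. So $n$ rewards resolve about $\ln n/(2\tau)$ components of the link. On the score axis, these components occupy $|z|\le\sqrt{2\theta_-\ln n}$, which is the range that a pool of size $n^{\theta_-}$ resolves. On the latent axis, they occupy $|q|\le\rho\sqrt{2\theta_+\ln n}$. The BoN winner has $Q\approx\rho\sqrt{2\ln N}$, and it leaves this range at $N=n^{\theta_+}$.

Point estimation does not require knowledge of $\rho$.

**Corollary 4.4 (Adaptation).** *Let $N=n^{\theta+o(1)}$ with $\theta>0$, and let $M\ge\min\{N-1,n\}$. A single estimator has risk at most $n^{-\mathcal E(\theta)+o(1)}$ on $\mathcal P_\rho$ for every $\rho\in(0,1)$. Its risk on the unrestricted class $\mathcal P_1$ is $O(N\ln n/n)$.*

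## 5 Selecting the sampling budget $N$ for BoN

We now choose $\hat N\in\{1,\dots,N_{\max}\}$. The *regret* is $\max_{N\le N_{\max}}V_N-V_{\hat N}$. A rule is *$\alpha$-safe* if $\mathbb P(V_{\hat N}<V_1)\le\alpha$ on all of $\mathcal P_\rho$, where $\alpha\in(0,1)$ is fixed.

### 5.1 Safe Improvement in finite samples

We use the Safe Improvement principle of Schweisthal et al. (2026), with the intervals of Proposition 4.1 in place of their bootstrap bounds.

> Take $m=\lceil8\ln(N_{\max}/\alpha)\rceil$ and $r_N=3\sqrt m\,\varepsilon_N$. Select the budget $N\ge2$ that maximizes $\tilde V_N-r_N$, provided that this maximum exceeds $\tilde V_1+r_1$. Otherwise select $N=1$.

**Corollary 5.1 (No-harm guarantee).** *For every $n\ge m$ and every $M$, this rule is $\alpha$-safe. If $N_{\max}=n^{\theta+o(1)}$ with $\theta>0$ and $M\ge\min\{N_{\max}-1,n^{\theta_-}\}$, its regret is at most $n^{-\mathcal E(\theta)/2+o(1)}$ with probability at least $1-\alpha$, uniformly on $\mathcal P_\rho$.*

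### 5.2 Limits of selection

**Theorem 5.2 (Optimality).** *Let $N_{\max}=n^{\theta+o(1)}$ with $\theta>0$. The following hold even for rules that know $\pi_b$.*

***(a)*** *For large $n$, every rule has regret at least $n^{-\mathcal E(\theta)/2-o(1)}$ with probability at least $1/3$ on some instance in $\mathcal P_\rho$.*

***(b)*** *Let $\theta>\theta_+$ and $\eta>0$. For large $n$, there is an instance in $\mathcal P_\rho$ with $V_{N_{\max}}-V_1\ge\frac12-\eta$ on which every $\alpha$-safe rule returns $N=1$ with probability at least $1-\alpha-o(1)$.*

Safety therefore costs nothing in the regret exponent. Beyond the horizon, it can force a rule to give up a gain of almost half the reward range.

## 6 Numerical values

The table evaluates our formulas, omitting subpolynomial factors. The last column gives the pool $n^{\theta_-}$ at the horizon $N=n^{\theta_+}$, which equals $N^{2\rho^2/(1+\rho^2)}$.

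| $\rho^2$ | $\theta_-$ | $\theta_+$ | Logged rewards needed | Pool |
|---|---|---|---|---|
| $\to1$ | 1 | 1 | $N$ | $N$ |
| 0.75 | 0.95 | 1.11 | $N^{0.90}$ | $N^{0.86}$ |
| 0.50 | 0.88 | 1.32 | $N^{0.76}$ | $N^{0.67}$ |
| 0.25 | 0.75 | 1.88 | $N^{0.53}$ | $N^{0.40}$ |
| 0.10 | 0.60 | 3.32 | $N^{0.30}$ | $N^{0.18}$ |

**Conclusion.** Independent score noise extends the budgets that can be evaluated and safely selected from about $n$ to $n^{\sinh(2\tau)/(2\tau)}$, and no further. As a **limitation**, every guarantee for $N\gg n$ rests on (2). The logs cannot verify this assumption, because changing the rewards on the top $o(1/n)$ of scores is undetectable. Our rates are sharp only in the exponent, and we report no experiments. The exact exponent for pools below the threshold remains open.

## A Proofs

### A.1 Notation and standard facts

Write $\ell=\ln n$ and $z_N=\sqrt{2\ln N}$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\varphi)$, in which $T$ is self-adjoint. Constants may depend on all fixed parameters, but not on $n,N,M,k$ or $K$. It suffices to prove each exponent up to an arbitrarily small fixed error.

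Let $Z^*$ be the maximum of $N$ independent standard normals. It has density $w_N\varphi$, and $Z^*-z_N\to0$ in probability. We use $\mathbb P(|Z|>x)\le e^{-x^2/2}$ and the following facts.

**(F1) Hermite functions** (Thangavelu, 1993; Indritz, 1961). The Hermite functions $\psi_k$ form an orthonormal basis of $L^2(dx)$ and satisfy $|\psi_k|\le1$. They obey
$$x\psi_k=\sqrt{\tfrac k2}\,\psi_{k-1}+\sqrt{\tfrac{k+1}2}\,\psi_{k+1},\qquad \psi_k'=\sqrt{\tfrac k2}\,\psi_{k-1}-\sqrt{\tfrac{k+1}2}\,\psi_{k+1}.$$
By Cauchy–Schwarz, $(\int|\psi_k|)^2\le\pi\int(1+x^2)\psi_k^2=\pi(k+\frac32)$. For $u>0$, Mehler's formula states that
$$\sum_ke^{-uk}\psi_k(x)\psi_k(y)=\frac1{\sqrt{\pi(1-e^{-2u})}}\exp\Big(-\frac{(x^2+y^2)\cosh u-2xy}{2\sinh u}\Big).$$
At $x=y$, the exponent equals $-x^2\tanh(u/2)$.

**(F2) Beta Poincaré inequality** (the Jacobi spectral gap; Bakry et al., 2014). If $U\sim\mathrm{Beta}(a,b)$ and $g$ is Lipschitz, then $\operatorname{Var}g(U)\le\mathbb E[U(1-U)g'(U)^2]/(a+b)$.

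**(F3) Numerical range** (Crouzeix and Palencia, 2017). For every square matrix $J$ and polynomial $P$,
$$\|P(J)\|_{\rm op}\le(1+\sqrt2)\max\{|P(v^*Jv)|:\ v\text{ a complex unit vector}\}.$$

**(F4) Two-point bound.** Suppose that we observe $n$ i.i.d. pairs $(O,Y)$. Under two hypotheses, $O$ has the same law and $Y\mid O\sim\mathrm{Bernoulli}(p_\pm(O))$, with $p_\pm$ bounded away from $0$ and $1$. If $\mathbb E(p_+-p_-)^2=o(1/n)$, the total variation distance tends to zero. This follows from Pinsker's inequality and $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$.

Whenever the total variation distance tends to zero and the targets are $v\pm\Delta$, every estimator has risk at least $(1-o(1))\Delta^2$ under one hypothesis. Indeed, the two squared errors always sum to at least $2\Delta^2$.

### A.2 Singular functions

Put $\sigma^2=1-\rho^2$, $\lambda^2=\tanh\tau/\sigma^2$ and $\beta^2=1/(2\tanh\tau)$, with $\lambda,\beta>0$. Since $\sigma^2/\rho^2=2\sinh^2\tau$, we have $\lambda^2\rho^2=1/\sinh2\tau$. The functions
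$$u_k(q)=\sqrt\lambda\,\psi_k(\lambda q),\qquad e_k(z)=\sqrt{\beta/\varphi(z)}\;\psi_k(\beta z)$$
are orthonormal bases of $L^2(dq)$ and $L^2(\varphi)$, respectively.

**Lemma A.1.** *There is $c_0>0$ such that $Tu_k=c_0e^{-\tau k}e_k$. For bounded $f$, we have $\langle Tf,e_k\rangle=c_0e^{-\tau k}\int fu_k\,dq$.*

*Proof.* Comparing the coefficients of $z^2$, $q^2$ and $zq$ shows that
$$\frac{z^2}4+\frac{(q-\rho z)^2}{2\sigma^2}=\frac{(\beta^2z^2+\lambda^2q^2)\cosh\tau-2\beta\lambda zq}{2\sinh\tau}.$$
Let $p(q\mid z)$ be the $\mathcal N(\rho z,\sigma^2)$ density, which is the kernel of $T$. Mehler's formula gives
$$\sqrt{\varphi(z)}\,p(q\mid z)=c_0\sum_je^{-\tau j}\sqrt\beta\,\psi_j(\beta z)\,u_j(q).$$
Integrating against $u_k(q)$ proves the first claim. Integrating against $\sqrt\beta\,\psi_k(\beta z)$ and then against $f(q)$ proves the second. ∎

**Lemma A.2 (Localization).** *For each $\eta>0$ there are $c,C>0$ such that*
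$$\sum_{k\le K}\int_{x^2\ge2(1+\eta)K}\psi_k(x)^2\,dx\le Ce^{-cK}.$$

*Proof.* Fix $u>0$ so small that $2(1+\eta)\tanh(u/2)>u$. By Mehler's formula, $\sum_{k\le K}\psi_k(x)^2\le Ce^{uK-x^2\tanh(u/2)}$. Integrate this bound. ∎

The next lemma determines the size of the coefficients of $w_N$. Part (b) uses the tilting argument of the Gärtner–Ellis theorem. We take the multiplier $P$ to be $1$ except in the proof of Theorem 4.3. Define the strictly decreasing function
$$y(t)=-\theta\Lambda'(t)=\frac{\theta}{\theta_-\cosh^2(\tau t)},\qquad 0\le t\le1 .$$

**Lemma A.3.** *Fix $t\in(0,1)$.*

*(a) For all $N$, we have $\sum_ke^{-2\tau tk}\langle w_N,e_k\rangle^2\le CN^{\Lambda(t)}$.*

*(b) Let $N=n^{\theta+o(1)}$. Let $P=P_n\ge0$ be polynomials with $P(z_N)>0$ such that*
$$P(z)\le P(z_N)\max\{1,e^{z^2/2}/N\}^{1/4}\ \text{ for all }z,\qquad \inf_{|z-z_N|\le1}P(z)\ge P(z_N)\,n^{-o(1)}.\tag{6}$$
*Then there are indices $k=k_n$ with $2\tau k/\ell\to y(t)$ and*
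$$\langle w_N,Pe_k\rangle^2\ge P(z_N)^2\,n^{\theta\Lambda(t)+ty(t)-o(1)}.$$

*Proof.* Normalize $P(z_N)=1$, and define
$$S(t)=\sum_ke^{-2\tau tk}\langle w_N,Pe_k\rangle^2,\qquad \mathcal K_t(z,z')=\sum_ke^{-2\tau tk}e_k(z)e_k(z').$$
By Mehler's formula, $\mathcal K_t$ is a positive constant times the exponential of a fixed quadratic form, and $\mathcal K_t(z,z)=C e^{\Lambda(t)z^2/2}$.

The variable $W=e^{(Z^*)^2/2}/N$ satisfies $\mathbb P(W>x)\le1/x$ for $x\ge1$, by a union bound. Since $0\le\Lambda\le1$, Minkowski's inequality gives
$$\sqrt{S(t)}\le\mathbb E\Big[P(Z^*)\sqrt{\mathcal K_t(Z^*,Z^*)}\Big]\le CN^{\Lambda(t)/2}\,\mathbb E\max\{1,W\}^{3/4}\le 4CN^{\Lambda(t)/2}.$$
With $P=1$, this proves (a).

The same bound justifies writing $S(t)=\mathbb E[P(Z^*)P(Z^{**})\mathcal K_t(Z^*,Z^{**})]$, where $Z^{**}$ is an independent copy of $Z^*$. The integrand is nonnegative. With probability tending to one, both variables are within $1$ of $z_N$, and there $\ln\mathcal K_t=\Lambda(t)\ln N+O(z_N)$. Hence
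$$S(t)=n^{\theta\Lambda(t)+o(1)}\quad\text{for every }t\in(0,1).$$

Fix $\eta>0$. For small $\delta>0$, the terms of $S(t)$ with $2\tau k\ge(y(t)+\eta)\ell$ sum to at most
$$n^{-\delta(y(t)+\eta)}S(t-\delta)=n^{\theta\Lambda(t)-\delta\eta+O(\delta^2)+o(1)}=o(S(t)).$$
Likewise, the terms with $2\tau k\le(y(t)-\eta)\ell$ sum to at most $n^{\delta(y(t)-\eta)}S(t+\delta)=o(S(t))$. Only $O(\ell)$ terms remain, so one of them is at least $n^{\theta\Lambda(t)-o(1)}$. Multiplying by $e^{2\tau tk}$ and letting $\eta\to0$ slowly proves (b). ∎

### A.3 Information retained by a finite pool

**Lemma A.4.** *Fix $\eta>0$. If $K$ is large and $\ln M\ge2(1+\eta)K\tanh\tau$, then every $g\in\operatorname{span}\{e_0,\dots,e_K\}$ satisfies*
$$\mathbb E\big[\mathbb E[g(Z)\mid R]^2\big]\ge\tfrac12\|g\|^2.$$

*Proof.* Let $\|g\|=1$. It suffices to show that $\mathbb E\operatorname{Var}(g(Z)\mid R)\to0$ as $K\to\infty$, uniformly in $g$.

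Put $r=\sqrt{(2+\eta)K}/\beta$, so that $r^2/2=(2+\eta)K\tanh\tau$. Let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-r,r]$, and zero outside $[-r-1,r+1]$. Lemma A.2 gives $\|(1-\chi)g\|\to0$.

With $v=g\sqrt\varphi$, we have $g'\sqrt\varphi=v'+zv/2$. The recurrences in (F1) therefore give $\|g'\|\le C\sqrt K$, and so $\|(\chi g)'\|\le C\sqrt K$.

Given $R=j$, the variable $\Phi(Z)$ is $\mathrm{Beta}(j+1,M-j+1)$. Apply (F2) to $(\chi g)\circ\Phi^{-1}$, average over $j$, and use $\Phi(1-\Phi)/\varphi^2\le2\pi e^{z^2/2}$. This yields
$$\mathbb E\operatorname{Var}\big((\chi g)(Z)\mid R\big)\le CK\,e^{(r+1)^2/2}/M\to0 .$$
Adding the two parts of $g$ completes the proof. ∎

### A.4 Proofs of Proposition 4.1 and Theorem 4.2(a)

*Proof of Proposition 4.1.* By self-adjointness,
$$B_N(G)=\tfrac12\sup_{|f|\le1}\langle\bar G-w_N,Tf\rangle.\tag{7}$$
If the link is $f$, the bias of $\hat V_N$ is $\langle\bar G_N-w_N,T(f-\frac12)\rangle$. Its absolute value is at most $B_N(G_N)$. The variance is at most $v^2:=\mathbb E\,G_N(R)^2/(4n)$. This proves the first claim.

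Each block estimate has variance at most $2mv^2$. By Chebyshev's inequality, with probability at least $3/4$ its error is at most
$$B_N(G_N)+\sqrt{8m}\,v\le\sqrt{1+8m}\;\varepsilon_N\le3\sqrt m\,\varepsilon_N.$$
By Hoeffding's inequality, the probability that at least half the blocks fail is at most $e^{-m/8}$. ∎

*Proof of Theorem 4.2(a).* If $M\ge N-1$, the weights $G_0$ and (3) give $\varepsilon_{N'}^2\le N/(4n)$ for all $N'\le N$. This settles any subsequence on which $M<n^{\theta_-}$, because there $M\ge N-1$ and $\theta\le\theta_-$.

Now let $M\ge n^{\theta_-}$. Fix $t,\eta\in(0,1)$ and put $K=\lfloor(1-\eta)\ell/(2\tau)\rfloor$. Then $2(1+\eta)K\tanh\tau\le\theta_-\ell$, so Lemma A.4 applies. Fix $N'\le N$ and write $b_k=\langle w_{N'},e_k\rangle$.

Consider the linear functional $\mathbb E[g(Z)\mid R]\mapsto\langle w_{N'},g\rangle$, for $g\in\operatorname{span}\{e_0,\dots,e_K\}$. By Lemma A.4, it is well defined and has squared norm at most $2\sum_{k\le K}b_k^2$. Let $G(R)$ be its Riesz representer. Using Lemma A.3(a), we obtain
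$$\langle\bar G,e_k\rangle=b_k\quad(k\le K),\qquad \|\bar G\|^2\le\mathbb E\,G(R)^2\le Ce^{2\tau tK}N^{\Lambda(t)}.$$

For $|f|\le1$, Lemma A.1 and (F1) show that $h_k=\langle Tf,e_k\rangle$ satisfies $h_k^2\le C(k+1)e^{-2\tau k}$. By Parseval's identity,
$$\langle\bar G-w_{N'},Tf\rangle=\sum_{k>K}\langle\bar G,e_k\rangle h_k-\sum_{k>K}b_kh_k.$$
By Cauchy–Schwarz, the squares of these two sums are at most
$$\|\bar G\|^2\sum_{k>K}h_k^2\qquad\text{and}\qquad\Big(\sum_ke^{-2\tau tk}b_k^2\Big)\sum_{k>K}e^{2\tau tk}h_k^2 .$$
Both are at most $CKe^{-2\tau(1-t)K}N^{\Lambda(t)}$. So is $\mathbb E\,G(R)^2/n$, because $1/n\le e^{-2\tau K}$. By (5) and (7),
$$\varepsilon_{N'}^2\le C\ell\,n^{-(1-\eta)(1-t)}N^{\Lambda(t)}.$$
Let $\eta\to0$ and optimize over $t$ as in (4). ∎

### A.5 Proofs of Theorem 4.2(b) and (c)

Use a single prompt, $A=Z\sim\mathcal N(0,1)$ and $s(x,a)=a$. Draw $Z$ as in (1) and $Y\sim\mathrm{Bernoulli}(f_\pm(Q))$, where $f_\pm=f_0\pm d$. Both instances have the same $\pi_b$, so neither likelihoods nor pools help to distinguish them. Suppose that $f_\pm$ stay bounded away from $0$ and $1$ and that $\|Td\|^2=o(1/n)$. Then (F4) gives
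$$\mathcal R^\circ(n,N)\ge(1-o(1))\langle w_N,Td\rangle^2.\tag{8}$$

*Proof of (b).* Fix $t\in(0,1)$ and take $k$ from Lemma A.3(b) with $P=1$. Let
$$f_0=\tfrac12,\qquad d=\ell^{-2}\min\{1,e^{\tau k}/\sqrt n\}\,u_k .$$
Then $\|d\|_\infty\to0$, and Lemma A.1 gives $\|Td\|^2=o(1/n)$. Moreover,
$$\langle w_N,Td\rangle^2=c_0^2\ell^{-4}\min\{e^{-2\tau k},n^{-1}\}\langle w_N,e_k\rangle^2\ge n^{\theta\Lambda(t)+ty(t)-\max\{y(t),1\}-o(1)}.$$
There are three cases.

- If $\theta\le\theta_-$, then $y\le1$, and the exponent tends to $\theta-1$ as $t\downarrow0$.
- If $\theta_-<\theta<\theta_+$, take $t=t^*$. Then $y(t)=1$, and the exponent is $-\mathcal E(\theta)$.
- If $\theta\ge\theta_+$, then $y\ge1$, and the exponent tends to $0$ as $t\uparrow1$.

For increasing links, use $f_0(q)=\frac12+\frac1{2\pi}\arctan q$ instead. By (F1), $(1+q^2)|u_k'(q)|\le C(k+1)^{3/2}$. Since $k=O(\ell)$, we get $\sup_q(1+q^2)|d'(q)|\to0$. Both $f_\pm$ are therefore increasing for large $n$. ∎

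*Proof of (c).* Choose $\eta>0$ with $(1+\eta)^2\theta_+<\theta$, and set
$$K=\Big\lceil\frac{(1+\eta)\ell}{2\tau}\Big\rceil,\qquad I=[\rho z_N-\sqrt{z_N},\ \rho z_N+\sqrt{z_N}],\qquad \Pi=\sum_{k\le K}\Big(\int_Iu_k\Big)u_k .$$
For $q\in I$ and large $n$,
$$\lambda^2q^2=\frac{(2\theta+o(1))\ell}{\sinh2\tau}\ge2(1+\eta)K.$$
By Cauchy–Schwarz and Lemma A.2, $(\int_Iu_k)^2\le C|I|e^{-cK}$ for $k\le K$. Hence $\|\Pi\|_\infty\to0$.

By Lemma A.1, $\|T(\mathbf 1_I-\Pi)\|^2\le c_0^2e^{-2\tau K}|I|=o(1/n)$. Also, $\langle w_N,T\mathbf 1_I\rangle=\mathbb P(\rho Z^*+\sigma\xi\in I)\to1$, where $\xi$ is an independent standard normal.

For a small fixed $\zeta>0$, take
$$f_0(q)=\tfrac12-\zeta\operatorname{sign}q,\qquad d=(\tfrac12-3\zeta)(\mathbf 1_I-\Pi).\tag{9}$$
Then $f_\pm\in[\zeta,1-\zeta]$ for large $n$, and (8) gives $\liminf\mathcal R^\circ\ge(\frac12-3\zeta)^2$. Let $\zeta\to0$. The constant estimate $1/2$ gives the matching upper bound. ∎

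### A.6 Proof of Theorem 4.3

We first construct instances in which a small pool cannot resolve the tails of $Z$. We then amplify $e_k$ in those tails by a Chebyshev polynomial, while keeping the link bounded. Fix $\nu'$ with $\nu<\nu'<\min\{\theta,\theta_-\}$, and put $z_0=\sqrt{2\nu'\ell}$.

**Step 1: Hidden offsets.** Let $X$ be uniform on $\{1,\dots,n^3\}$. Place a prior on $\pi_b$ by drawing independent offsets $a_x$ uniformly from $[0,n]$. A response to $x$ is $A=a_x+U$, with $U$ uniform on $[0,1]$, and its score is $A$. Thus $Z=\Phi^{-1}(U)$.

Rewards are generated as in Section A.5, with links $\frac12\pm d$. For every realization of the offsets, $V_N=\frac12\pm\langle w_N,Td\rangle$. The logged prompts are distinct with probability at least $1-1/n$. Conditionally on distinct prompts, the records are i.i.d. under the prior mixture.

Consider one record, with offset $a$. Let $O=(a+U_0,\dots,a+U_M)$ be its responses, with the logged one first. We claim that, for large $n$ and all $g\in L^2(\varphi)$,
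$$\mathbb E\big[\mathbb E[g(Z)\mid O]^2\big]^{1/2}\le\|g\mathbf 1_{[-z_0,z_0]}\|+3n^{-(\nu'-\nu)/4}\|g\|.\tag{10}$$

Let $H=\{|Z|>z_0\}$, so that $\mathbb P(H)\le n^{-\nu'}$, and put $\gamma=n^{-(\nu+\nu')/2}$. Consider the event that $a\in[1,n-1]$ and $U_1,\dots,U_M\in[\gamma,1-\gamma]$. It is independent of $U_0$ and fails with probability at most $2/n+2M\gamma$.

On this event, the conditional law of the offset given $O$ is uniform on an interval of length $\min_jU_j+1-\max_jU_j$. The same is then true of $U_0$. This length is at least $\gamma$, because $U_0$ cannot be near both endpoints of $[0,1]$. So $\mathbb P(H\mid O)\le n^{-\nu'}/\gamma$ on the event. It follows that
$$\mathbb E[\mathbb P(H\mid O)\mid Z]\le2/n+2M\gamma+n^{-\nu'}/\gamma\le5n^{-(\nu'-\nu)/2}.$$
Conditional Cauchy–Schwarz gives $\mathbb E[\mathbb E[g(Z)\mathbf 1_H\mid O]^2]\le\mathbb E[g(Z)^2\,\mathbb P(H\mid O)]$. The triangle inequality now proves (10).

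**Step 2: Amplification.** Let $\kappa(x)=\operatorname{arcosh}\sqrt{x/\nu'}$ and $\kappa_+=\kappa(\theta_+)$. Since $\theta_+=\theta_-\cosh^2\tau$, we have $\kappa_+>\tau$. Suppose that $\zeta>0$ and $t\in(0,1)$ satisfy
$$\zeta<\theta-\nu',\qquad \zeta\kappa_+<(\nu'-\nu)/2,\qquad y(t)+\zeta\kappa_+\le1.\tag{11}$$
We choose them in Step 4. Let $\mathsf C_D$ be the Chebyshev polynomial of degree $D=\lfloor\zeta\ell/4\rfloor$, and put $P(z)=\mathsf C_D(z/z_0)^2$. Then $P$ is even, $P\le1$ on $[-z_0,z_0]$, and $P(z_N)^2=n^{\zeta\kappa(\theta)+o(1)}$.

For $z>z_0$, we have $0\le(\ln P)'(z)\le2D/\sqrt{z^2-z_0^2}$. This is $O(\sqrt\ell)$ within distance $1$ of $z_N$. For $z\ge z_N$ and large $n$, it is at most $z/4$, because $\zeta<\theta-\nu'$. So (6) holds. Lemma A.3(b) provides $k$ with $2\tau k/\ell\to y(t)$ such that $g=Pe_k$ satisfies
$$\langle w_N,g\rangle^2\ge n^{\zeta\kappa(\theta)+\theta\Lambda(t)+ty(t)-o(1)}.\tag{12}$$

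**Step 3: Bounding the link.** Put $K=\lfloor\ell/(2\tau)\rfloor$. Since $y(t)+\zeta\tau<1$, we have $k+2D\le K$ for large $n$.

Let $\mathbf i_0,\dots,\mathbf i_K$ be the standard basis of $\mathbb C^{K+1}$. Define $L\mathbf i_j=\sqrt j\,\mathbf i_{j-1}$, so that $\|L\|_{\rm op}=\sqrt K$. By (F1), $g=\sum_{j\le K}g_je_j$, where
$$(g_j)_j=P(J_0)\,\mathbf i_k,\qquad J_0=\frac{L+L^\top}{\sqrt2\,\beta}.$$
Conjugating by $\operatorname{diag}(e^{\tau j})$ gives
$$(e^{\tau j}g_j)_j=e^{\tau k}P(J)\,\mathbf i_k,\qquad J=\frac{e^{-\tau}L+e^{\tau}L^\top}{\sqrt2\,\beta}.$$

Let $z_1=\sqrt{2\theta_-\ell}$, which is at least $\sqrt{2K}/\beta$. For a unit vector $v$, the number $\omega=v^*Lv$ has $|\omega|\le\sqrt K$, and
$$v^*Jv=\frac{\sqrt2}{\beta}\big(\cosh\tau\operatorname{Re}\omega-i\sinh\tau\operatorname{Im}\omega\big).$$
So the numerical range of $J$ lies in the filled ellipse with semi-axes $z_1\cosh\tau$ and $z_1\sinh\tau$. The spectrum of the symmetric matrix $J_0$ lies in $[-z_1,z_1]$, and hence in the same ellipse.

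We have $z_1\cosh\tau=z_0\cosh\kappa_+$. Because $z_0<z_1$, we also have $z_1\sinh\tau\le z_0\sinh\kappa_+$. Every point of the ellipse can therefore be written as $z_0\cosh w$ with $|\operatorname{Re}w|\le\kappa_+$. The identity $\mathsf C_D(\cosh w)=\cosh Dw$ shows that $|P|\le e^{2D\kappa_+}\le n^{\zeta\kappa_+/2}$ there. By the spectral theorem, (F3) and (11),
$$\|g\|^2\le n^{\zeta\kappa_+},\qquad \sum_je^{2\tau j}g_j^2\le Ce^{2\tau k}n^{\zeta\kappa_+}\le n^{1+o(1)}.$$

Set $d_0=c_0^{-1}\sum_{j\le K}e^{\tau j}g_ju_j$. Then $Td_0=g$. Since $|u_j|\le\sqrt\lambda$ and $K=O(\ell)$, we get $\|d_0\|_\infty\le n^{1/2+o(1)}$. Finally, take
$$d=\frac{d_0}{\ell\,\max\{\sqrt n,\|d_0\|_\infty\}},$$
so that $\|d\|_\infty\to0$.

We have $\|g\mathbf 1_{[-z_0,z_0]}\|\le\|e_k\|=1$. By (11), the right side of (10) is therefore at most $1+o(1)$. Thus $\mathbb E[\mathbb E[Td(Z)\mid O]^2]=o(1/n)$. Applying (F4) to the two prior mixtures and using (12) gives
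$$\mathcal R(n,N,M)\ge n^{\Gamma-o(1)},\qquad \Gamma=-1+\zeta\kappa(\theta)+\theta\Lambda(t)+ty(t).$$

**Step 4: Choosing $\zeta$ and $t$.** It remains to satisfy (11) with $\Gamma>-\mathcal E(\theta)$.

If $\theta<\theta_-$, then $y\le\theta/\theta_-<1$. For small $\zeta$, (11) holds for every $t$. As $t\downarrow0$, $\Gamma$ tends to $\theta-1+\zeta\kappa(\theta)>-\mathcal E(\theta)$.

If $\theta_-\le\theta<\theta_+$, let $t^*\in[0,1)$ solve $y(t^*)=1$. For small $\zeta$, define $t\in(t^*,1)$ by $y(t)=1-\zeta\kappa_+$. Then (11) holds, $t\to t^*$ as $\zeta\to0$, and
$$\Gamma=-\big(1-t-\theta\Lambda(t)\big)+\zeta\big(\kappa(\theta)-t\kappa_+\big)\ge-\mathcal E(\theta)+\zeta\big(\kappa(\theta)-t\kappa_+\big).$$
So it suffices to show that $\kappa(\theta)>t^*\kappa_+$. This is clear if $t^*=0$. Otherwise, consider $\tilde\kappa(u)=\operatorname{arcosh}(\sqrt{\theta_-/\nu'}\cosh u)$. It satisfies
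$$\tilde\kappa(u)>u,\qquad\tilde\kappa'(u)=\frac{\sinh u}{\sqrt{\cosh^2u-\nu'/\theta_-}}<1 .$$
Hence $\tilde\kappa(u)/u$ is strictly decreasing for $u>0$. Since $\kappa(\theta)=\tilde\kappa(\tau t^*)$ and $\kappa_+=\tilde\kappa(\tau)$, the inequality follows. ∎

### A.7 Proof of Corollary 4.4

We use the method of Lepski (1990). Proposition 4.1 also holds for $\rho=1$, with the same proof. For $j=1,\dots,n$, let $I_j$ be its interval for $\rho=j/n$ and $m=\lceil16\ell\rceil$. Find the smallest $j$ for which $[0,1]\cap I_j\cap\dots\cap I_n$ is nonempty, and return the midpoint of this set. If there is no such $j$, return $1/2$.

On $\mathcal P_\rho$, put $j_0=\lceil n\rho\rceil$. With probability at least $1-1/n$, every $I_j$ with $j\ge j_0$ contains $V_N$. The output then lies in $I_{j_0}$. So the risk is at most $36m\,\varepsilon_N^2+1/n$, where $\varepsilon_N$ is computed at $j_0/n$.

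The quantity $\varepsilon_N$ is nondecreasing in $\rho$, by (7) and the semigroup property. For $\rho<1$, apply Theorem 4.2(a) at any fixed $\rho'\in(\rho,1)$ and use the continuity of (4) in $\rho$. For $\rho=1$, the weights $G_0$ (if $N\le n$) or $G=0$ (if $N>n$) give $\varepsilon_N^2\le N/(4n)$. ∎

### A.8 Proofs of Corollary 5.1 and Theorem 5.2

*Proof of Corollary 5.1.* With probability at least $1-\alpha$, we have $|\tilde V_N-V_N|\le r_N$ for all $N\le N_{\max}$. Work on this event. If $\hat N\ge2$, then
$$V_{\hat N}\ge\tilde V_{\hat N}-r_{\hat N}>\tilde V_1+r_1\ge V_1,$$
and $V_{\hat N}\ge\tilde V_N-r_N\ge V_N-2r_N$ for all $N\ge2$. If $\hat N=1$, then $V_N-2r_N\le V_1+2r_1$ for all $N$. In both cases there is no harm, and the regret is at most $4\max_Nr_N$. Apply Theorem 4.2(a). ∎

*Proof of Theorem 5.2(a).* Take the links $\frac12\pm d$ from the proof of Theorem 4.2(b), with $N=N_{\max}$. Write $\Delta_N=\langle w_N,Td\rangle$. For any selected budget, the two regrets sum to
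$$\max_N\Delta_N-\min_N\Delta_N\ge|\Delta_{N_{\max}}|-|\Delta_1|\ge n^{-\mathcal E(\theta)/2-o(1)}.$$
Here we used $|\Delta_1|\le\|Td\|=o(n^{-1/2})$ and $\mathcal E(\theta)<1$. The total variation distance between the instances tends to zero. So under one of them, the regret is at least half this sum with probability at least $\frac12-o(1)$. ∎

*Proof of Theorem 5.2(b).* Take the links in (9) with $N=N_{\max}$. The function $T\operatorname{sign}$ is odd and strictly increasing. Hence $\langle w_N,T\operatorname{sign}\rangle\ge c:=\langle w_2,T\operatorname{sign}\rangle>0$ for every $N\ge2$. Since $d\ge-\|\Pi\|_\infty$, under $f_-$ we have
$$\sup_{N\ge2}(V_N-V_1)\le-c\zeta+\|\Pi\|_\infty+\|Td\|<0$$
for large $n$. An $\alpha$-safe rule must therefore return $N=1$ with probability at least $1-\alpha$ under $f_-$. By (F4), it does so with probability at least $1-\alpha-o(1)$ under $f_+$. Under $f_+$, however, $V_{N_{\max}}-V_1\ge\frac12-4\zeta-o(1)$. Choose $\zeta<\eta/4$. ∎
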